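\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\ess}{ess}

\begin{document}
\title{A Converse at Every Message Size for ``Consecutive Complete--$S$'' Very Pliable Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Index CODing, PICOD$(t)$, each user wants any $t$ messages that it does not already know. The ``consecutive complete--$S$'' problem with $m$ messages has one user for each side information set of size between $\smin$ and $\smax$. Liu and Tuninetti proved that its optimal length is $\ell^*=\min\{m-\smin,\smax+t\}$ when the indices decoded by each user are fixed in advance. This paper removes that assumption and lets the indices depend on the message realization, as in the very pliable model of Ong and Vellambi. We prove a converse for every message size. It implies the fixed-choice converse, and it shows that a zero-error code for $k$-bit messages needs at least $\ell^*\max\{k-2,k/2\}$ bits. We also identify the second-order term for fixed $m$ and $k\to\infty$. If $m\le\smin+\smax+t$, the converse is tight up to $o(1)$ bits. Otherwise the saving is the logarithm of the maximum size of a constant-weight code, up to $O_\epsilon(1)$ bits at joint error probability $\epsilon>0$ and up to $\log(2m)+o(1)$ bits at zero error. For short messages even the first-order formula changes: with $t=1$, $S=\{s\}$, $m=2s+1$ and $16$-bit messages, length $(15/16+o(1))\ell^*$ is achievable with zero error as $s\to\infty$.
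\end{abstract}

\section{Introduction}
\label{sec:intro}

Index Coding (IC) asks how many bits a server must broadcast so that several users, each holding some of its $m$ messages, can recover the messages they request~\cite{bbjk}. In Pliable Index CODing (PICOD)~\cite{bf} there are no specific requests. A user of a PICOD$(t)$ system accepts any $t$ new messages.

The usual formulation uses only part of this freedom. The code designer chooses which messages each user decodes, and that choice must serve for all values of the messages. Ong and Vellambi~\cite{ov} introduced \emph{very pliable} codes, in which the choice may depend on the codeword and on the side information. Entropy arguments along a decoding chain do not apply directly to such codes, because there need not be any fixed message that a given user always learns.

\paragraph*{\bf Past Work on PICOD}
In the complete--$S$ problem, every side information set whose size lies in $S$ is present. For $S=[\smin:\smax]$, Brahma and Fragouli~\cite{bf} found the optimal length of linear codes. Liu and Tuninetti proved that nonlinear codes with fixed choices do no better, first for $t=1$~\cite{lt18} and then for all $t$~\cite{lt20}. The optimal length, in units of one message, is
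\begin{align}
\label{eq:ell}
\ell^*=\min\{m-\smin,\ \smax+t\}.
\end{align}
Later converses treat other side information patterns, again with fixed choices~\cite{absent,group,nested}.

Much less is known about very pliable codes. Ong and Vellambi~\cite{ov} showed that linear encoders gain nothing from the relaxation. For $m=3$, $S=\{1\}$ and $t=1$ they found, by exhaustive search, nonlinear codes that beat~\eqref{eq:ell} over alphabets of size $q=3$ and $q=4$. They proved that every zero-error code has at least $q$ codewords, and at least $q^2/(m+1)$ codewords when $S=\{1\}$ and $m\ge3$. We know of no stronger published converse for these codes in the consecutive case. One can reduce to fixed choices by appending the decoding choices of all users to the codeword. This recovers~\eqref{eq:ell} for long messages, but the overhead grows with the number of users, which can be exponential in $m$.

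\paragraph*{\bf Contributions}
We extend the converse of~\cite{lt18,lt20} to very pliable codes, for every consecutive $S$, every $t$ and every alphabet size (Theorem~\ref{thm:converse}). At zero error, the relaxation saves at most two bits for each of the $\ell^*$ transmissions, and at most half of the total length, whatever the number of users.

We then study how tight this is. For long messages, the converse gives the optimal number of codewords up to a factor $1+o(1)$ when $m\le\smin+\smax+t$. For the other parameters we prove a refined converse in terms of a packing number, and match it up to a factor that depends only on the error probability, or up to $2m$ at zero error (Theorem~\ref{thm:long}). In the first range the converse is already nearly tight for messages of $O(\log m)$ bits. In the critical case of~\cite{lt18}, messages of constant size suffice to save a constant fraction of~\eqref{eq:ell} (Theorem~\ref{thm:short}).

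From~\cite{lt18} we take the idea of tracking everything that a user can decode. From~\cite{ov} we take the view of a code as a covering of the message realizations. The sets in this covering obey a multi-wise forbidden intersection condition. Its pairwise analogue was studied for set systems by Frankl and F\"uredi~\cite{ff}, whose methods we use in places indicated below, and for codes in~\cite{kllm}. The main new step compares decoding in a random order with drawing balls from an urn.

\paragraph*{\bf Paper Organization}
The model is defined in Section~\ref{sec:model}. The theorems are stated and derived in Section~\ref{sec:result}, and Section~\ref{sec:conclusion} lists what remains open. The supporting claims are proved in the Appendix.

\section{System Model}
\label{sec:model}

\paragraph*{\bf Notation}
We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. The restriction of a word $x$ to the coordinates in $A$ is $x_A$. We abbreviate $A\cup\{v\}$ to $A+v$ and $A\setminus\{v\}$ to $A-v$. The logarithm $\log$ has base two.

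\paragraph*{\bf System Model}
The server holds a uniformly random word $x\in[q]^m$, where $q\ge2$. Its coordinates are the messages, each of $k=\log q$ bits. Fix $t\ge1$ and $S=[\smin:\smax]$ with $0\le\smin\le\smax\le m-t$. For each $A\subseteq[m]$ with $|A|\in S$ there is a user who knows $x_A$.

A code with $N$ codewords has an encoder $\mathsf{ENC}:[q]^m\to[N]$. From $(\mathsf{ENC}(x),x_A)$, the user $A$ outputs $t$ distinct indices outside $A$ and a value for each of them. The code has \emph{fixed choices} if these indices depend only on $A$; we do not assume this. As in~\cite{lt20}, the error probability is joint: it is the probability that some user outputs a wrong value.

For $0\le\epsilon<1$, let $N_\epsilon(q)$ be the least number of codewords of a code with error probability at most $\epsilon$. The optimal length is $\log N_\epsilon(q)$ bits, or $(\log N_\epsilon(q))/k$ messages.

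\section{Main Result}
\label{sec:result}

Throughout, $\ell^*$ denotes the number in~\eqref{eq:ell}, and
\begin{gather*}
a=\smin,\qquad c=\smax+t,\qquad u=m-c,\\
p=\min\{a,u\},\quad r=\max\{a,u\},\quad
\Gamma=\binom mp\Big/\binom rp .
\end{gather*}
Thus $0\le a<c\le m$ and $\ell^*=m-r$. The condition $u\le a$ is the same as $m\le\smin+\smax+t$.

\begin{thm}[Every message size]
\label{thm:converse}
For all $q\ge2$ and $0\le\epsilon<1$, we have $N_\epsilon(q)\ge(1-\epsilon)\Phi(q)$, where
\begin{align}
\label{eq:phi}
\Phi(q)=\binom ma^{-1}\sum_{j=0}^{\ell^*}\binom cj\binom u{m-a-j}q^j .
\end{align}
Moreover,
\begin{align}
\label{eq:phibounds}
\Phi(q)\ge\max\Big\{\frac{q^{\ell^*}}{\Gamma},\ q^{c(m-a)/m}\Big\},
\qquad \Gamma\le4^{\ell^*-1}.
\end{align}
In particular, $\log N_0(q)\ge\ell^*\max\{k-2,k/2\}$.\hfill$\square$
\end{thm}

For $u>a$, let $\gamma$ be the largest number of $u$-subsets of $[m]$ of which no two share $a$ or more elements. Equivalently, $\gamma$ is the maximum size of a binary code of length $m$, constant weight $u$ and minimum distance at least $2(u-a+1)$. Counting $a$-subsets gives $\gamma\le\Gamma$, with equality exactly when a Steiner system $\mathcal S(a,u,m)$ exists.

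\begin{thm}[Long messages]
\label{thm:long}
Fix $m,S,t$ and $0\le\epsilon<1$, and let $q\to\infty$.

(a) If $u\le a$, then
\[
N_\epsilon(q)=(1-\epsilon+o(1))\,q^{\ell^*}/\Gamma .
\]

(b) If $u>a$, then, with $\ln(1/0)=\infty$,
\[
1-\epsilon-o(1)\le\frac{N_\epsilon(q)}{q^{\ell^*}/\gamma}
\le\min\Big\{\ln\frac1\epsilon,\,2m\Big\}+o(1).
\]
\hfill$\square$
\end{thm}

Since $\ln(1/\epsilon)/(1-\epsilon)\to1$ as $\epsilon\to1$, no constant smaller than $\gamma$ makes the lower bound in (b) true for all $\epsilon$.

\begin{thm}[Short messages]
\label{thm:short}
Let
\[
\Delta=\log N_0(q)-(k\ell^*-\log\Gamma).
\]
There is an absolute constant $k_0$ such that the following hold.

(a) If $u\le a$ and $k\ge4\log m+k_0$, then
\[
0\le\Delta\le\log\big(6m(1+mk)\big).
\]

(b) If $u=a$ and $k\ge8$, then
\[
0\le\Delta\le8m\,2^{-k/4}+\log(1+mk).
\]
\hfill$\square$
\end{thm}

\begin{remark}
The critical case of~\cite{lt18} is $t=1$, $S=\{s\}$, $m=2s+1$. There $a=u=s$, $\ell^*=s+1$ and $\log\Gamma=2s-O(\log s)$. For fixed $k\ge8$ and $s\to\infty$ we obtain
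\[
k-2\le\frac{\log N_0(q)}{\ell^*}\le k-2+16\cdot2^{-k/4}+o(1).
\]
So the constant $2$ in the bound $\ell^*(k-2)$ is best possible. Taking $k=16$ gives zero-error codes of length at most $(15/16+o(1))\ell^*$ messages.\hfill$\square$
\end{remark}

\begin{example}
Let $t=1$, $S=\{1\}$ and $m\ge3$. Theorem~\ref{thm:converse} improves the bound $N_0(q)\ge q^2/(m+1)$ of~\cite{ov} to
\[
N_0(q)\ge\frac{(m-2)q^2+2q}{m}.
\]
For $m=3$, the instance searched in~\cite{ov}, Theorem~\ref{thm:long} gives $N_0(q)\sim q^2/3$. For $m\ge5$ we have $\gamma=1$, so $N_0(q)\sim q^2$, attained by sending two messages uncoded.\hfill$\square$
\end{example}

Section~\ref{sub:ach} gives all the upper bounds. Sections~\ref{sub:closure} and~\ref{sub:order} develop the two tools for the converse. Section~\ref{sub:general} proves Theorem~\ref{thm:converse}, and Section~\ref{sub:packing} proves the lower bound in Theorem~\ref{thm:long}(b).

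\subsection{Achievability}
\label{sub:ach}

For a nonempty $X\subseteq[q]^m$, let $\agr(X)$ be the set of coordinates on which all words of $X$ agree. Call $C\subseteq[q]^m$ \emph{admissible} if
\[
|\agr(X)|\notin[a:c-1]\quad\text{for all nonempty }X\subseteq C.
\]
Admissibility is preserved by taking subsets and by permuting the symbols in any coordinate. Let $M(q)$ be the largest size of an admissible set.

\begin{claim}
\label{cl:cover}
$N_\epsilon(q)$ is the least number of admissible sets that cover at least $(1-\epsilon)q^m$ words. With $\mu=M(q)/q^m$,
\begin{align}
N_\epsilon(q)&\ge(1-\epsilon)/\mu,\label{eq:lower}\\
N_\epsilon(q)&\le\lceil\ln(1/\epsilon)/\mu\rceil\quad(\epsilon>0),\label{eq:upper}\\
N_0(q)&\le(1+mk)/\mu.\label{eq:zero}
\end{align}
\end{claim}

In particular, $N_0(q)$ is nondecreasing in $q$.

A \emph{cluster} is a set of words that all agree on some $c$ coordinates. A family of clusters is \emph{separated} if any two words taken from different clusters agree on fewer than $a$ coordinates. Separated clusters are disjoint, and their union is admissible.

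\subsubsection{Long messages, $u\le a$}
We first pack many small clusters into one admissible set, and then cover the space almost perfectly.

\begin{claim}
\label{cl:mds}
If $u\le a$, then $N_0(q)\le(1+o(1))q^{\ell^*}/\Gamma$ as $q\to\infty$.
\end{claim}

Partition $[q]^m$ into $N_0(q)$ admissible sets and keep the $\lceil(1-\epsilon)N_0(q)\rceil$ largest. They cover at least $(1-\epsilon)q^m$ words. This gives the upper bound in Theorem~\ref{thm:long}(a).

\subsubsection{Long messages, $u>a$}
Let $F_1,\dots,F_\gamma$ be $u$-sets as in the definition of $\gamma$, and let $q>\gamma$. The $j$th cluster consists of the words that equal $j$ outside $F_j$ and take values in $[\gamma+1:q]$ on $F_j$. Words from clusters $j\ne j'$ can agree only on $F_j\cap F_{j'}$. Hence the clusters are separated, and
\[
M(q)\ge\gamma(q-\gamma)^u .
\]
With~\eqref{eq:upper} and the next claim, this gives the upper bound in Theorem~\ref{thm:long}(b).

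\begin{claim}
\label{cl:uncoded}
If $u>a$, then $N_0(q)\le(2m+o(1))q^{\ell^*}/\gamma$ as $q\to\infty$.
\end{claim}

\subsubsection{Short messages}
The upper bounds in Theorem~\ref{thm:short} follow from~\eqref{eq:zero} and the next claim, since $\ell^*=m-a$ there and $5/\ln2<8$.

\begin{claim}
\label{cl:short}
Under the hypotheses of Theorem~\ref{thm:short}(a), $M(q)\ge\Gamma q^a/(6m)$. Under those of Theorem~\ref{thm:short}(b), $M(q)\ge\Gamma q^a\exp(-5mq^{-1/4})$.
\end{claim}

\subsection{Converse Main Ingredient 1: Decoding Closure}
\label{sub:closure}

Fix an admissible set $C$. For $x\in C$ and $U\subseteq[m]$, let
\[
\cl_x(U)=\agr\{y\in C:y_U=x_U\}.
\]
These are the messages determined by $x_U$ and the knowledge that $x\in C$. This is a version, for a single realization, of the block that covers a user in~\cite{lt18}.

The map $\cl_x$ is monotone and $U\subseteq\cl_x(U)$. It is idempotent, since a word of $C$ agrees with $x$ on $U$ exactly when it does so on $\cl_x(U)$. Call $U$ \emph{closed} if $\cl_x(U)=U$. Intersections of closed sets are then closed, and by admissibility
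\begin{align}
\label{eq:gap}
\text{no closed set has size in }[a:c-1].
\end{align}
Also, if $x,x'\in C$ agree on $U$, then $\cl_x(U)=\cl_{x'}(U)$.

Call $v\in U$ \emph{essential} in $U$ if $v\notin\cl_x(U-v)$, and let $\ess_x(U)$ be the set of these elements. The following is the only consequence of~\eqref{eq:gap} needed for Theorem~\ref{thm:converse}.

\begin{claim}
\label{cl:essential}
If $|U|>a$, then $|\cl_x(U)\setminus\ess_x(U)|\ge c$.
\end{claim}

\subsection{Converse Main Ingredient 2: Random Decoding Order}
\label{sub:order}

Let $\pi=(\pi_1,\dots,\pi_m)$ be an ordering of $[m]$, and put $U_n=\{\pi_1,\dots,\pi_n\}$. Call the coordinate $\pi_n$ \emph{free} for $x$ if $\pi_n\in\cl_x(U_{n-1})$, that is, if it is not essential in $U_n$. Let $f(x,\pi)$ be the number of free coordinates. For each $\pi$ we have the Kraft inequality
\begin{align}
\label{eq:kraft}
\sum_{x\in C}q^{f(x,\pi)}\le q^m .
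\end{align}
To see this, associate with $x$ the $q^{f(x,\pi)}$ words of $[q]^m$ that agree with $x$ on its non-free coordinates. If $x\ne x'$ are in $C$, the first coordinate in the order $\pi$ on which they differ is free for neither. So the associated sets are disjoint.

Now take an urn with $m$ balls, $c$ of them marked, and draw $m-a$ balls without replacement. Let $J$ be the number of marked balls drawn. Then $\Phi(q)=\mathbb E[q^J]$.

\begin{lemma}
\label{lem:urn}
For each $x\in C$ and uniformly random $\pi$, the variable $f(x,\pi)$ stochastically dominates $J$.
\end{lemma}

\begin{IEEEproof}
Reveal the order backwards, starting from $\pi_m$. Let $f_n$ be the number of free coordinates among $\pi_{n+1},\dots,\pi_m$. Once these entries are revealed, $U_n$ and $f_n$ are known, and $\pi_n$ is uniform on $U_n$.

If $i>n$ and $\pi_i\in\cl_x(U_n)$, then $\pi_i$ is free by monotonicity. Hence $|\cl_x(U_n)\setminus U_n|\le f_n$. For $n>a$, Claim~\ref{cl:essential} now shows that at least $c-f_n$ elements of $U_n$ are not essential. So, given the past, $f_{n-1}=f_n+1$ with probability at least $(c-f_n)/n$.

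In the urn, let $j_n$ be the number of marked balls drawn when $n$ balls remain. Given the past, $j_{n-1}=j_n+1$ with probability exactly $(c-j_n)/n$. Couple the two processes step by step so that, whenever $f_n=j_n$ and the urn count increases, the free count also increases. Both counts start at zero and increase by zero or one in each step. Therefore $f_n\ge j_n$ for all $n\ge a$, and $f(x,\pi)\ge f_a\ge j_a=J$.
\end{IEEEproof}

\subsection{Converse for Every Message Size}
\label{sub:general}

Average~\eqref{eq:kraft} over $\pi$ and apply Lemma~\ref{lem:urn} to each $x\in C$. This gives
\begin{align}
\label{eq:M}
M(q)\,\Phi(q)\le q^m .
\end{align}
By~\eqref{eq:lower}, $N_\epsilon(q)\ge(1-\epsilon)\Phi(q)$.

It remains to estimate $\Phi$ and $\Gamma$. The event $J=\ell^*$ says that the set of $a$ undrawn balls and the set of $u$ unmarked balls are nested. Its probability is $\binom rp/\binom mp=1/\Gamma$, so $\Phi(q)\ge q^{\ell^*}/\Gamma$. By Jensen's inequality, $\Phi(q)\ge q^{\mathbb E J}$, where
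\[
\mathbb E J=\frac{c(m-a)}m=\ell^*\,\frac{\max\{c,m-a\}}m>\frac{\ell^*}2,
\]
because $c+(m-a)>m$. Finally, $p+r<m$ gives $p\le\ell^*-1$, and so
\[
\Gamma=\prod_{i=0}^{p-1}\Big(1+\frac{\ell^*}{r-i}\Big)
\le\binom{\ell^*+p}{p}\le\binom{2\ell^*-1}{\ell^*-1}.
\]
The last term is at most $4^{\ell^*-1}$. This proves Theorem~\ref{thm:converse}, and with it the lower bounds in Theorems~\ref{thm:long}(a) and~\ref{thm:short}.

\begin{remark}
The fixed-choice converse follows from~\eqref{eq:M}. Let $C$ be the set of words decoded correctly under one codeword of a fixed-choice code. Regard $C^n$ as a set of words of length $m$ over the alphabet $[q]^n$. It is admissible, because each user decodes the same indices in all $n$ components. Thus $|C|^n\le\Gamma q^{nr}$ for all $n$, and so $|C|\le q^r$. A fixed-choice code therefore has $N\ge(1-\epsilon)q^{\ell^*}$.\hfill$\square$
\end{remark}

\subsection{Converse for Long Messages with $u>a$}
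\label{sub:packing}

Say that $R\subseteq[m]$ \emph{generates} $x\in C$ if $\cl_x(R)=[m]$. In that case $(R,x_R)$ identifies $x$ within $C$. All elements of a minimal generating set $R$ are essential. By Claim~\ref{cl:essential}, either $|R|\le a$ or $m-|R|\ge c$. In both cases $|R|\le u$.

Supersets of generating sets are generating. Hence at most $\binom m{u-1}q^{u-1}$ words of $C$ have a generating set of size less than $u$. Let $C'$ consist of the other words. For $x\in C'$, choose a generating $u$-set $R(x)$ with the smallest sum of elements.

\begin{claim}
\label{cl:packing}
If distinct $x,x'\in C'$ agree on $R(x)\cap R(x')$, then $|R(x)\cap R(x')|<a$.
\end{claim}

Count the pairs $(x,y)\in C'\times[q]^m$ in which $y$ agrees with $x$ on $R(x)$. Each $x$ lies in $q^{m-u}$ pairs. By Claim~\ref{cl:packing} and the definition of $\gamma$, each $y$ lies in at most $\gamma$ pairs. So $|C'|\le\gamma q^u$, and
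\[
M(q)\le\gamma q^u+\binom m{u-1}q^{u-1}.
\]
Together with~\eqref{eq:lower}, this completes the proof of Theorem~\ref{thm:long}.

\section{Conclusion}
\label{sec:conclusion}

The converse for the consecutive complete--$S$ problem extends to decoding choices that depend on the messages, with a loss of at most two bits per transmission at zero error. This loss is asymptotically attained. Two questions remain. When $u>a$, the limit of $N_\epsilon(q)/q^{\ell^*}$, if it exists, is in general located only within the bounds of Theorem~\ref{thm:long}(b). For very small alphabets, such as single bits, our converse gives only a constant fraction of~\eqref{eq:ell}, and we have no matching construction.

\appendix

\subsection{Proof of Claim~\ref{cl:cover}}

Suppose that all words of $C$ have the same codeword and are decoded correctly. Assume that some nonempty $X\subseteq C$ has $|\agr(X)|\in[a:c-1]$. Choose $A\subseteq\agr(X)$ of size $\min\{|\agr(X)|,\smax\}$. Then $|A|\in S$ and $|\agr(X)\setminus A|\le t-1$. User $A$ has the same input, and hence the same output, on all words of $X$. Its $t$ indices therefore lie in $\agr(X)\setminus A$, a contradiction. So $C$ is admissible.

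Conversely, let $C$ be admissible, $x\in C$ and $|A|\in S$. The words of $C$ that agree with $x$ on $A$ have at least $a$ common coordinates, hence at least $c\ge|A|+t$. A user who is told that $x\in C$ can thus decode $t$ new messages. This proves the first assertion, and~\eqref{eq:lower} follows.

The upper bounds use the standard random covering. Identify $[q]$ with $\mathbb Z_q$ and take $N$ independent uniform translates of a largest admissible set. The expected uncovered fraction is $(1-\mu)^N<e^{-\mu N}$. This gives~\eqref{eq:upper}. For $N=\lceil(m\ln q)/\mu\rceil$, the expected number of uncovered words is less than one, which gives~\eqref{eq:zero}.

\subsection{Proof of Claim~\ref{cl:mds}}

We use the Frankl--R\"odl--Pippenger theorem in the fractional form of Kahn~\cite{kahn}.

\begin{lemma}[\cite{kahn}]
\label{lem:nibble}
For every positive integer $h$ and every $\eta>0$ there is $\delta>0$ with the following property. Let $\Lambda$ be a random $h$-subset of a finite set $V$. Suppose that $\Pr[v\in\Lambda]=h/|V|$ for all $v$, and $\Pr[v,w\in\Lambda]\le\delta h/|V|$ for all $v\ne w$. Then some pairwise disjoint possible values of $\Lambda$ cover at least $(1-\eta)|V|$ points.
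\end{lemma}

If $a=0$, then $u=0$, $\ell^*=m$ and $\Gamma=1$, and the claim is trivial. Assume $a\ge1$, and write $\ell=\ell^*=m-a$.

\emph{Step 1: one large admissible set.}
This step adapts the packing construction of~\cite{ff}. Fix a positive integer $K$, and let $V$ be the set of pairs $(A,z)$ with $A\subseteq[m]$, $|A|=a$ and $z\in[q]^A$. Choose a uniform $u$-set $F\subseteq[m]$. Then choose independent uniform sets $B_i\subseteq[q]$, of size $K$ for $i\in F$ and of size one otherwise. The box $B=\prod_iB_i$ is a cluster of $K^u$ words. Put
\[
\Lambda=\{(A,x_A):x\in B,\ |A|=a\}.
\]
Its size is
\[
h_K=\sum_{|A|=a}K^{|A\cap F|}=\binom{m-u}{a-u}K^u+O(K^{u-1}).
\]
By symmetry, each point of $V$ lies in $\Lambda$ with probability $h_K/|V|$, where $|V|=\binom maq^a$. Two distinct points of $V$ together specify at least $a+1$ distinct coordinate--symbol pairs. So both lie in $\Lambda$ with probability at most $(K/q)^{a+1}$.

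As $q\to\infty$, Lemma~\ref{lem:nibble} gives $(1-o(1))|V|/h_K$ boxes with disjoint sets $\Lambda$. Such boxes are separated. Letting $K\to\infty$ afterwards, we get
\begin{align}
\label{eq:liminf}
\liminf_{q\to\infty}\frac{M(q)}{q^a}\ge\binom ma\Big/\binom{m-u}{a-u}=\Gamma .
\end{align}

\emph{Step 2: covering the space.}
We randomize the concatenation with an MDS code used in~\cite{ov}. Fix $\eta\in(0,1)$. By~\eqref{eq:liminf}, there are $q_0$ and an admissible $C_0\subseteq\mathbb Z_{q_0}^m$ of size $h\ge(1-\eta)\Gamma q_0^a$. Let $Q\ge m$ be prime. Let $\mathsf H$ be an $\ell\times m$ Vandermonde matrix over $\mathbb F_Q$ in which any $\ell$ columns are independent. Distinct words of $\ker\mathsf H$ agree on fewer than $a$ coordinates.

Over the alphabet $\mathbb Z_{q_0}\times\mathbb F_Q$, the set $C_0\times\ker\mathsf H$ is admissible. Indeed, a subset with two different second components has fewer than $a$ common coordinates. Any other nonempty subset has the same common coordinates as its projection to $C_0$.

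Now let $V=\mathbb Z_{q_0}^m\times\mathbb F_Q^\ell$, and map the word $(x',x'')$ to $(x',\mathsf Hx'')\in V$. Choose $g\in\mathbb Z_{q_0}^m$ and maps $\phi_1,\dots,\phi_m:\mathbb Z_{q_0}\to\mathbb F_Q$ uniformly and independently. Write $\phi(y)=(\phi_i(y_i))_{i\in[m]}$, and put
\[
\Lambda=\{(y+g,\mathsf H\phi(y)):y\in C_0\}.
\]
The preimage of $\Lambda$ is obtained from $C_0\times\ker\mathsf H$ by the symbol permutations $(y_i,z_i)\mapsto(y_i+g_i,z_i+\phi_i(y_i))$. It is therefore admissible. So is the preimage of a single point of $V$.

The set $\Lambda$ has size $h$ and contains each point with probability $h/|V|$. It never contains two points with the same first component. If $y,y'\in C_0$ differ in coordinate $i$, then $\phi_i(y'_i)$ is independent of $\phi(y)$ and of the other entries of $\phi(y')$. The $i$th column of $\mathsf H$ is nonzero, so given $\phi(y)$, the vector $\mathsf H\phi(y')$ takes any one value with probability at most $1/Q$. Hence two distinct points both lie in $\Lambda$ with probability at most $h/(Q|V|)$.

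Apply Lemma~\ref{lem:nibble} with $h$ fixed and $Q\to\infty$. Use one codeword for each of the disjoint sets and one for each uncovered point. Then
\[
N_0(q_0Q)\le\frac{|V|}h+o(|V|)\le\frac{(1+o(1))(q_0Q)^\ell}{(1-\eta)\Gamma}.
\]
For large $q$, the prime number theorem gives a prime $Q$ with $q\le q_0Q=(1+o(1))q$. Since $N_0$ is nondecreasing and $\eta$ is arbitrary, the claim follows.

\subsection{Proof of Claim~\ref{cl:uncoded}}

Here $\ell^*=c$. If $a=0$, then $\gamma=1$ and we send $c$ messages uncoded. Assume $a\ge1$, so that $c\ge2$. We blow up a small random covering, as Frankl and R\"odl did for Tur\'an systems~\cite{fr}.

Let $T_j=[m]\setminus F_j$ for $j\in[\gamma]$, with $F_j$ as in Section~\ref{sub:ach}. Put $n=\lceil(m\ln4)4^c/\gamma\rceil$. As $\gamma\le\Gamma\le4^{c-1}$, we have $n\le2m4^c/\gamma$. Choose independent uniform patterns $z_{ij}\in[4]^{T_j}$ for $i\in[n]$ and $j\in[\gamma]$. A given word of $[4]^m$ extends none of them with probability $(1-4^{-c})^{n\gamma}<4^{-m}$. Fix a choice for which every word extends some pattern.

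By monotonicity we may assume $q=4Q$, with $Q>\gamma$. Write words over $[4]\times\mathbb Z_Q$ as $x=(x',x'')$. Call $x$ \emph{regular} if
\[
x''_v-x''_w\notin\{-\gamma,\dots,\gamma\}\quad\text{for all }v\ne w.
\]
For a regular $x$, choose $(i,j)$ with $x'_{T_j}=z_{ij}$, and send
\[
\big(i,\ x''_{T_j}-(j,\dots,j)\big)\in[n]\times\mathbb Z_Q^c ,
\]
listing the coordinates of $T_j$ in increasing order. The index $j$ is not sent.

Words with the same codeword and the same $j$ form a cluster. Let $x,y$ have the same codeword and indices $j\ne j'$. Take $v\in T_j$, and let $w$ be the element in the same position of $T_{j'}$. Then $x''_v-y''_w=j-j'$. If $x_v=y_v$, we get $y''_v-y''_w=j-j'$. This is impossible for $v=w$ because $Q>\gamma$, and for $v\ne w$ because $y$ is regular. So $x$ and $y$ differ throughout $T_j$, and likewise throughout $T_{j'}$. They agree only within $F_j\cap F_{j'}$. The clusters of each codeword are thus separated.

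For each pair $v\ne w$, fix a $c$-set $T$ containing it. If $x$ is not regular, send a pair that shows this, together with $x_T$ for that pair. This uses $O(q^{c-1})$ further codewords, each serving a single cluster. The total is at most
\[
nQ^c+O(q^{c-1})\le(2m+o(1))q^c/\gamma .
\]

\subsection{Proof of Claim~\ref{cl:short}}

\emph{Part (a).}
Let $Q$ be a prime with $m\le Q\le q$, and let $\alpha_1,\dots,\alpha_m\in\mathbb F_Q$ be distinct. Take as alphabet the nonzero elements of $\mathbb F_Q$ together with $q-Q+1$ \emph{blank} symbols. Consider the monic polynomials $f$ of degree $a$ that vanish at exactly $u$ of the $\alpha_i$. To each assign the words that equal $f(\alpha_i)$ where this value is nonzero, and are blank elsewhere. These form a cluster of $(q-Q+1)^u$ words. Words assigned to $f\ne f'$ can agree at $i$ only if $f(\alpha_i)=f'(\alpha_i)$. Since $\deg(f-f')<a$, the clusters are separated.

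If $u=a$, there are $\binom ma=\Gamma$ such polynomials. Choose $Q\in[m:2m]$. For large $k_0$ this gives $M(q)\ge\Gamma(q-2m)^a\ge\Gamma q^a/2$.

If $u<a$, put $\theta=1-u/a\ge1/m$, so that $\theta q\ge2^{k_0}m^3$. For all large $z$ there is a prime in $[z-z^{2/3},z]$~\cite{ingham}. So for large $k_0$ we can choose $Q\ge2m$ with $(1-1/m)\theta q\le Q\le\theta q$. A fraction at most $m/Q\le1/2$ of the monic polynomials of degree $a-u$ vanish at some $\alpha_i$. Multiply each of the others by $\prod_{i\in F}(X-\alpha_i)$, for each $u$-set $F$. The products are distinct, and therefore
\begin{align*}
M(q)&\ge\frac12\binom muQ^{a-u}(q-Q+1)^u\\
&\ge\frac{\Gamma q^a}{2e}\binom au\theta^{a-u}(1-\theta)^u
\ge\frac{\Gamma q^a}{2e(a+1)} .
\end{align*}
Here $0^0=1$. We used $(1-1/m)^{m-1}\ge1/e$ and the fact that $u$ is a mode of the binomial distribution with parameters $a$ and $u/a$. Finally, $2e(a+1)\le6m$.

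\emph{Part (b).}
Let $Q=\lceil q^{3/4}\rceil$, so that $Q\le2q^{3/4}\le q/2$. For each $a$-set $F$, choose independently a uniform $z_F\in[Q]^{[m]\setminus F}$. The cluster of $F$ consists of the words that extend $z_F$ and take values in $[Q+1:q]$ on $F$. Join $F\ne F'$ by an edge if $z_F$ and $z_{F'}$ agree on at least $|F\setminus F'|$ coordinates outside $F\cup F'$. Since $|F\cap F'|=a-|F\setminus F'|$, the clusters indexed by an independent set are separated.

For given $F$ and $j\ge1$, at most $\binom mj^2$ sets $F'$ have $|F\setminus F'|=j$. Each is joined to $F$ with probability at most $\binom mjQ^{-j}$. So for some outcome the average degree $d$ satisfies
\[
1+d\le\sum_{j\ge0}\binom mj^3Q^{-j}\le(1+Q^{-1/3})^{3m}\le e^{3mq^{-1/4}}.
\]
By Tur\'an's theorem there is an independent set of size at least $\Gamma/(1+d)$. As $Q/q\le1/2$ and $2a<m$, each cluster has size
\[
(q-Q)^a\ge q^ae^{-2aQ/q}\ge q^ae^{-2mq^{-1/4}}.
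\]
Multiplying these two bounds proves the claim.

\subsection{Proof of Claim~\ref{cl:essential}}

The inequality in the next lemma is due to Frankl and Katona~\cite{fk}, and is also Claim~4 of~\cite{lt18}. The equality case is from Frankl and F\"uredi~\cite{ff}. We include the short proof.

\begin{lemma}
\label{lem:fk}
Let $D_1,\dots,D_n$ be subsets, not necessarily distinct, of a set of size $g$. Suppose that $|\bigcap_{i\in P}D_i|\ne|P|-1$ for every nonempty $P\subseteq[n]$. Then $n\le g$. If $n=g$, then $\deg(y)=|D_i|$ whenever $y\in D_i$, where $\deg(y)=|\{j:y\in D_j\}|$.
\end{lemma}

\begin{IEEEproof}
Use induction on $n$, the case $n=0$ being trivial. Taking $|P|=1$ shows that each $D_i$ is nonempty. Fix $y\in D_i$. The $\deg(y)-1$ sets $(D_i\cap D_j)-y$, for $j\ne i$ with $y\in D_j$, satisfy the hypothesis inside $D_i-y$. By induction, $\deg(y)\le|D_i|$. Summing over all pairs $(i,y)$ with $y\in D_i$ gives
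\[
n=\sum_{(i,y)}\frac1{|D_i|}\le\sum_{(i,y)}\frac1{\deg(y)}\le g .
\]
If $n=g$, the first inequality is tight term by term.
\end{IEEEproof}

To prove the claim, let $E=\ess_x(U)$ and $Y=\cl_x(U)\setminus E$, and suppose $|Y|\le c-1$. By~\eqref{eq:gap}, $|\cl_x(U)|\ge c$, so $E$ is nonempty. Choose $U'\subseteq U$ of size $a+1$ with $n:=|U'\cap E|\ge1$.

Let $v\in U'\cap E$. If $w\in E\setminus(U'-v)$, then $U'-v\subseteq U-w$, and so $w\notin\cl_x(U'-v)$. Therefore
\[
\cl_x(U'-v)=(U'-v)\cup D_v\quad\text{with }D_v\subseteq Y\setminus U'.
\]
Since $Y$ contains $a+1-n$ elements of $U'$,
\[
|Y\setminus U'|\le(n-1)+(c-1-a).
\]
Split $Y\setminus U'$ into parts $Y_0$ and $Y_1$ with $|Y_0|\le n-1$ and $|Y_1|\le c-1-a$. By Lemma~\ref{lem:fk}, some nonempty $P\subseteq U'\cap E$ has $|Y_0\cap\bigcap_{v\in P}D_v|=|P|-1$. The closed set $\bigcap_{v\in P}\cl_x(U'-v)$ then consists of $a+1-|P|$ elements of $U'$, exactly $|P|-1$ elements of $Y_0$, and at most $c-1-a$ elements of $Y_1$. Its size lies in $[a:c-1]$, contrary to~\eqref{eq:gap}.

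\subsection{Proof of Claim~\ref{cl:packing}}

We first describe the closed sets of one word $x\in C'$, by a padding argument in the manner of~\cite{ff}. Let $R=R(x)$ and $Y=[m]\setminus R$, so that $|Y|=c$. For each $v\in R$, choose a closed set $G_v$ with $R-v\subseteq G_v\ne[m]$. One valid choice is $\cl_x(R-v)$, because $x\in C'$. As $R$ generates $x$, we have $v\notin G_v$.

Choose any $Y_0\subseteq Y$ of size $a+1$. Let $O$ be a set of $u-a-1$ new points, and put
\[
D_v=(G_v\cap Y_0)\cup O .
\]
These are $u$ subsets of a set of size $u$. Suppose that $|\bigcap_{v\in P}D_v|=|P|-1$ for some nonempty $P\subseteq R$. Then the closed set $\bigcap_{v\in P}G_v$ has $u-|P|$ elements in $R$, exactly $|P|-u+a$ in $Y_0$, and at most $c-1-a$ elsewhere. This contradicts~\eqref{eq:gap}. Lemma~\ref{lem:fk} thus applies with equality. For every choice of $Y_0$ and of the sets $G_v$, and for every $v\in R$,
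\begin{align}
\label{eq:regular}
D_v\ne\emptyset,\quad\text{and}\quad\deg(y)=|D_v|\ \text{ for all }y\in D_v .
\end{align}

Now let $R'=R(x')$ and $Z=R\cap R'$, and suppose $|Z|\ge a$. Since $x$ and $x'$ agree on $Z$, we have $\cl_x(Z)=\cl_{x'}(Z)$. Also $R\ne R'$, since otherwise $x=x'$. There are two cases.

\emph{Case 1: $u\ge a+2$.}
A point of $O$ has degree $u$. By~\eqref{eq:regular}, every $D_v$ equals $Y_0\cup O$. As $Y_0$ is arbitrary, $G_v=[m]-v$, and so this set is closed for each $v\in R$. It follows that $\cl_x(Z)\subseteq Y\cup Z$. It also follows that removing the elements of $Z$ from $\cl_x(Z)$ one at a time produces closed sets. By~\eqref{eq:gap}, their sizes start at $c$ or more and never equal $c-1$. Hence $\cl_x(Z)\setminus Z=Y=[m]\setminus R$. The same argument for $x'$ gives $\cl_{x'}(Z)\setminus Z=[m]\setminus R'$. So $R=R'$, a contradiction.

\emph{Case 2: $u=a+1$.}
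Here $R=Z+v$ and $R'=Z+v'$ with $v\ne v'$, so $v'\in Y$. Since $x'\in C'$, we have $v'\notin\cl_{x'}(Z)=\cl_x(Z)$.

We show that $R'$ generates $x$. If it does not, both $\cl_x(Z)$ and $\cl_x(R')$ are valid choices of $G_v$. Choose $Y_0$ containing $v'$, and fix $G_w$ for all $w\in Z$. The two choices of $G_v$ give sets $D_v\subsetneq\widetilde D_v$. Take $y\in D_v$. It has the same degree in both families, so~\eqref{eq:regular} gives $|D_v|=|\widetilde D_v|$, which is impossible.

Thus $R'$ generates $x$. The choice of $R(x)$ with smallest sum now gives $v\le v'$. By symmetry $v'\le v$, a contradiction.

\end{document}
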